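# Spatial Regression with a PDE Inequality: Adaptation to Point, Line, and Distributed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a field in dimension $d=2,3$ from $n$ observations with sub-Gaussian noise at quasi-uniform locations. The field solves a known coercive elliptic equation with bounded measurable coefficients; under Dirichlet conditions the bounded domain is arbitrary. The unknown forcing term is a measure carried by a known compact subset of the domain. For pointwise data it must also avoid small balls around the sensors, unless it is sufficiently diffuse. When the forcing term is nonnegative, we replace the usual roughness penalty by a differential inequality and obtain a least squares estimator with no smoothing parameter. We bound its mean square error at the data locations by the size of a mesh adapted to the unknown sources. For Gaussian noise, this bound is locally minimax up to a factor $(\log n)^d$. In the plane, for sources of bounded mass, the same estimator attains the rate $n^{-2/3}$ in general, $n^{-3/4}$ for sources on a Lipschitz curve, and $s(\log n)^2/n$ for $s$ point sources, however close to each other. The worst-case error of any linear smoother is at least of order $n^{-1/2}$ already for one point source. For signed forcing terms, a suitably tuned penalty on the negative part gives the minimax rate. We also treat areal data and, for nonnegative sources, a mixed finite element discretization on sufficiently fine meshes.

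**Key words.** nonparametric regression, elliptic equations with measure data, shape constraints, oracle inequalities, mixed finite element method

**AMS subject classifications.** 62G08, 62G20, 62C20, 35J25, 65N30

## 1. Introduction

This article deals with the reconstruction of a field from noisy measurements when the partial differential equation (PDE) governing it is known but its sources are not. A typical example is the concentration of a pollutant in a heterogeneous medium. The release may take place at a few outlets, along a road, or over a whole region, and one rarely knows in advance which is the case.

Spatial regression with PDE penalization (SR-PDE) [2, 3] minimizes the sum of square errors plus $\lambda\int_\Omega(Lf-u)^2$, where $Lf=u$ is the prior model. Azzimonti, Nobile, Sangalli, and Secchi [2] prove the well-posedness of this problem and bound the bias of its mixed finite element approximation. They point out that the method excludes discontinuous coefficients, pointwise forcing terms, and irregular domains. They leave open the behavior as $n\to\infty$, and they propose looking for a local mesh refinement that balances discretization error, bias, and noise.

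Consistency was later studied in [1]. Stochastic rates for square integrable sources, including finite element errors, are obtained in [7], and rates for penalized estimation of smooth coefficients in [15]. Minimax rates for constant coefficient equations with an $L^2$ bound on the misfit are derived in [10]. These works use quadratic penalties and Sobolev classes. They do not address adaptation to the geometry of singular sources.

We use a further piece of prior information that is often available: sources emit and do not absorb. We therefore minimize the sum of square errors under the constraint $Lf\ge u$. To describe the error, let $g_0=Lf_0-u$ be the true source and let $\sigma$ be the noise level. Subdivide each dyadic cube $Q$, of side $r$, as long as
$$r^{2-d/2}\,g_0(Q)>\sigma/\sqrt n ,$$
that is, as long as the local effect of the sources in $Q$ is above the noise. Let $N(g_0)$ count these cubes, with a logarithmic weight at the finest level, as in (4.1). Our main result, Theorem 3, gives
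$$\mathbb E\,\frac1n\sum_{i=1}^n\big(\hat f(\mathbf p_i)-f_0(\mathbf p_i)\big)^2\le C\,\frac{\sigma^2}{n}\,N(g_0).$$
Thus a single convex problem, which involves neither $\sigma$ nor a smoothing parameter, achieves the local balance sought in [2] without constructing the adapted mesh. Theorem 4 shows that, for Gaussian noise, no estimator improves on this bound by more than a factor of order $(\log n)^d$ uniformly in a small neighborhood of $g_0$. For nonnegative sources of bounded mass the resulting rates are as follows.

| | $d=2$ | $d=3$ |
|---|---|---|
| General source (minimax rate) | $n^{-2/3}$ | $n^{-4/7}$ |
| Source on a Lipschitz curve ($d=2$) or surface ($d=3$) | $n^{-3/4}$ | $n^{-3/5}$ |
| $s$ point sources | $s(\log n)^2/n$ | $s(\log n)^3/n$ |
| Worst-case lower bound for affine smoothers, one point source | $n^{-1/2}$ | $n^{-1/4}$ |

The last row applies to SR-PDE for every deterministic choice of $\lambda$ and of the mesh.

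The results need no smoothness of the coefficients, and no smoothness of the boundary in the Dirichlet case. They do need a known coercive operator, quasi-uniform locations, and sources of mass at most $n^2\sigma$ that stay away from the boundary. With pointwise data, the sources must keep a distance from each sensor of a fixed fraction of the sensor spacing. This last restriction is removed for diffuse sources in Corollary 2, and it is absent for areal data.

The one-dimensional analogue of our estimator is concave regression, whose adaptation to piecewise affine functions is proved in [12, 4]. Multivariate convex regression is analyzed in [13]. From this literature we take the reduction to a localized noise supremum, the form of the oracle inequality, and the idea of decomposing the domain dyadically. Its entropy bounds rely on convexity, whereas supersolutions of an elliptic equation may be unbounded.

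Measure-valued controls are studied deterministically in [6], and [8] shows that positivity can replace a control cost in the existence theory. The regularizing effect of sign constraints in finite-dimensional regression is established in [14, 17] under conditions on the design matrix. For $\ell^1$ penalties on discrete differences over graphs and lattices, worst-case rates with logarithmic factors are given in [20, 16]. These are the closest antecedents of our result for signed sources. The subdivision rule is of the type introduced by Birman and Solomyak [5], and the lower bound for linear smoothers follows the convex hull argument of [9].

The new step is a local bound on the noise, Lemma 4. In terms of the data alone, it shows that a supersolution has boundedly many effective degrees of freedom on a cube, whatever the size of the cube above a logarithmic multiple of the sensor spacing.

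The article has the following structure. Section 2 defines the estimator, and section 3 proves its existence together with the deterministic estimates needed later. Section 4 contains the oracle inequality and section 5 the lower bounds. Section 6 treats the finite element discretization and section 7 areal data. Section 8 lists the questions that remain open.

## 2. Field estimator for pointwise data

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain. At fixed locations $\mathbf p_i\in\Omega$ we observe
$$z_i=f_0(\mathbf p_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
The prior model is $Lf_0=u+g_0$, with $u\in L^2(\Omega)$ known, $g_0$ unknown, and
$$Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf .$$

The boundary conditions are known. They may be Dirichlet conditions on all of $\partial\Omega$, in which case $\Omega$ is arbitrary, $V=H^1_0(\Omega)$, and $\Gamma_R=\emptyset$. Alternatively, $\Omega$ is Lipschitz, we impose Dirichlet, Neumann, and Robin conditions on $\Gamma_D,\Gamma_N,\Gamma_R$, and $V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$. The bilinear form of the problem is
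$$a(f,v)=\int_\Omega(\mathbf K\nabla f\cdot\nabla v+\mathbf b\cdot\nabla f\,v+cfv)+\int_{\Gamma_R}\chi fv .$$

**Assumption 1.** The coefficients are bounded and measurable, $\mathbf K$ is uniformly elliptic, $c\ge0$, $\chi\ge0$, and $a$ is coercive on $V$ in the $H^1$-norm.

The solution corresponding to $u$ and to the boundary data is known and is continuous in $\Omega$. We subtract it from the observations, so from now on $u=0$ and the boundary conditions are homogeneous.

For a set $E$, write $E^t=\{\mathbf x:\operatorname{dist}(\mathbf x,E)<t\}$. Let $S\subset\Omega$ be a compact set with nonempty interior, representing the region where sources are expected. Fix $\delta>0$ with $8\delta<\operatorname{dist}(S,\partial\Omega)$ and put $S_j=S^{j\delta}$. Let $\ell=n^{-1/d}$.

**Assumption 2.** For fixed $0<\kappa\le1\le\Lambda$, the open balls $U_i=B(\mathbf p_i,\kappa\ell)$ are disjoint and contained in $\Omega$, and the balls $B_i=B(\mathbf p_i,\Lambda\ell)$ cover $S_7$.

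**Assumption 3.** The errors are independent and $\mathbb E\,e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

Let $\mathcal M$ be the space of finite signed measures on the compact set
$$Y=\overline{S_1}\setminus\textstyle\bigcup_iU_i,$$
and let $\mathcal M_+$ be its nonnegative cone. The balls $U_i$ are removed because Green's functions are unbounded: a vanishing mass placed next to a sensor could otherwise fit any positive residual. We write $g=g^+-g^-$ for the Jordan decomposition, and $Gg$ for the solution of $Lf=g$, defined in section 3.

**Problem 1.** Given $\lambda\in(0,\infty]$, find $\hat f=G\hat g$, where $\hat g$ minimizes over $\mathcal M$ the functional
$$J(g)=\frac1n\sum_{i=1}^n\big(Gg(\mathbf p_i)-z_i\big)^2+\lambda\,g^-(\Omega). \tag{2.2}$$

We use the convention $\infty\cdot0=0$. The case of main interest is $\lambda=\infty$, which is least squares over $\mathcal M_+$.

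Throughout the article,
$$\beta=2-\frac d2,\qquad \tau=\frac{\sigma}{\sqrt n},\qquad (v,w)_{n,E}=\frac1n\sum_{\mathbf p_i\in E}v(\mathbf p_i)w(\mathbf p_i),\qquad \|v\|_{n,E}^2=(v,v)_{n,E}.$$
We omit $E$ when $E=\Omega$, and we use the same notation for vectors in $\mathbb R^n$. Assumptions 1–3 are always in force. Unless stated otherwise, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $\Omega,S,\delta,\kappa,\Lambda$ and the bounds in Assumption 1. All statements hold for $n\ge n_0$, where $n_0$ has the same dependence.

## 3. Well-posedness analysis

Let $L^*$ be the adjoint of $L$, and let $jB$ be the concentric dilation of a ball $B$ by the factor $j$. We call a function *$L$-harmonic* if it is an $H^1_{\rm loc}$ weak solution of $Lv=0$. In place of $H^2$-regularity we use the estimates of De Giorgi, Nash, and Moser [11, Theorems 8.17, 8.18, and 8.24].

**Theorem 1.** *There is $\alpha\in(0,1)$ such that the following statements hold for each ball $B$ of radius $r$ with $2B\subset\Omega$.*

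(a) *If $Lv=\varphi$ or $L^*v=\varphi$ weakly in $2B$, then*
$$\sup_B|v|+r^\alpha[v]_{C^\alpha(B)}\lesssim r^{-d/2}\big(\|v\|_{L^2(2B)}+r^2\|\varphi\|_{L^2(2B)}\big).$$

(b) *If $Lv\le0$ in $2B$, then $\sup_Bv\lesssim r^{-d/2}\|v\|_{L^2(2B)}$.*

(c) *If $v\ge0$ and $L^*v\ge0$ in $4B\subset\Omega$, then $r^{-d}\int_Bv\lesssim\inf_Bv$.*

We also use the comparison principle: a supersolution $v\in H^1(D)$ of $L$ or $L^*$ with $v^-\in H_0^1(D)$ is nonnegative. This follows from coercivity by testing with $v^-$, and the same argument applies in $V$.

For $\varphi\in L^2(\Omega)$, let $G^*\varphi\in V$ solve $a(v,G^*\varphi)=\int\varphi v$ for all $v\in V$. For open $D\subset\Omega$, define $G_D^*\varphi$ in the same way on $H_0^1(D)$ and extend it by zero. If $\nu$ is a finite measure with compact support in $\Omega$, Theorem 1(a) shows that
$$\int_\Omega\varphi\,G\nu=\int G^*\varphi\,d\nu\qquad\forall\varphi\in L^2(\Omega)$$
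defines $G\nu\in L^2(\Omega)$. Likewise $G_D\nu$ is defined when the support is compact in $D$. For $L^2$ densities, the same formulas give the variational solutions.

**Lemma 1.** *Let $B$ have radius $r$, with $4B\subset\Omega$.*

(i) *For $\mathbf y,\mathbf y'\in3B$,*
$$\|G_{4B}\delta_{\mathbf y}\|_{L^2}\lesssim r^\beta,\qquad \|G_{4B}(\delta_{\mathbf y}-\delta_{\mathbf y'})\|_{L^2}\lesssim r^\beta\big(|\mathbf y-\mathbf y'|/r\big)^\alpha. \tag{3.1}$$
*The same bounds hold for $G$, with $r=\delta$ and $\mathbf y,\mathbf y'\in S_2$.*

(ii) *The function $f=G\nu$ is $L$-harmonic off the support of $\nu$. Moreover,*
$$f=w+G_{4B}(\nu|_{2B}),\qquad \|w\|_{L^2(2B)}\lesssim\|f\|_{L^2(2B)}+r^\beta|\nu|(2B), \tag{3.2}$$
*with $w$ $L$-harmonic in $2B$.*

(iii) *If $\nu$ is supported in $\overline{S_1}$, then*
$$\sup_{\Omega\setminus S_3}|f|\lesssim\|f\|_{L^2(S_4\setminus S_2)}. \tag{3.3}$$

*Proof.* Coercivity and the Poincaré inequality give $\|G^*_{4B}\varphi\|_{L^2}\lesssim r^2\|\varphi\|_{L^2}$. Theorem 1(a) on $B(\mathbf y,r/2)$ and duality then give (3.1); when $|\mathbf y-\mathbf y'|\ge r/2$, the second bound follows from the first. The argument for $G$ is the same.

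In particular, $G\delta_{\mathbf y}$ and $G_{4B}\delta_{\mathbf y}$ depend continuously on the interior point $\mathbf y$ as elements of $L^2$. Hence the potentials of mollifications of a measure converge in $L^2$ to its potential. By the Caccioppoli inequality, $L^2$ limits of $L$-harmonic functions are $L$-harmonic. Mollifying $\nu|_{2B}$ and $\nu-\nu|_{2B}$ separately, we obtain (ii).

For (iii), by mollification we may take $\nu\in L^2$ with compact support in $S_2$. Theorem 1(a) bounds $\max_{\partial S_3}|f|$ by the right-hand side of (3.3). If $M$ exceeds this maximum, then $v=(f-M)^+\mathbb I_{\Omega\setminus S_3}$ belongs to $V$, and
$$0=a(f,v)=a(v,v)+M\Big(\int_\Omega cv+\int_{\Gamma_R}\chi v\Big).$$
Thus $v=0$. The same holds for $-f$. ∎

If $v$ is $L$-harmonic in $U_i$, Theorem 1(a) gives
$$n^{-1}|v(\mathbf p_i)|^2\lesssim\|v\|^2_{L^2(U_i)}. \tag{3.4}$$
Consequently $J$ is well defined, the maps $\mathbf y\mapsto G\delta_{\mathbf y}(\mathbf p_i)$ are continuous on $Y$, and $G\nu(\mathbf p_i)=\int G\delta_{\mathbf y}(\mathbf p_i)\,d\nu(\mathbf y)$ for $\nu\in\mathcal M$.

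The next lemma explains why the positive part of the source needs no penalty: it is controlled locally by the field and by the negative part.

**Lemma 2.** *Let $f=G\nu$, and let $B$ have radius $r$, with $16B\subset\Omega$. Then*
$$r^\beta|\nu|(B)\lesssim\|f\|_{L^2(9B)}+r^\beta\nu^-(9B). \tag{3.5}$$

*Proof.* Put $\psi=G^*_{4B}\mathbb I_B\ge0$. Choose $\zeta\in C_c^\infty(B)$ with $\int\zeta\gtrsim r^d$ and $\|\zeta\|_{H^1}\lesssim r^{d/2-1}$. From $\int\zeta=a(\zeta,\psi)$ we get $\|\psi\|_{H^1}\gtrsim r^{d/2+1}$, and hence $\int_B\psi=a(\psi,\psi)\gtrsim r^{d+2}$. By Theorem 1(c),
$$G^*_{4B}\mathbb I_B\gtrsim r^2\quad\text{on }B. \tag{3.6}$$

Suppose first that $\nu\in L^2$, and set $f_1=f+G_{16B}(\nu^-|_{8B})$. Then $Lf_1=\nu^+$ in $8B$, and (3.1) gives
$$\|f_1\|_{L^2(8B)}\lesssim\|f\|_{L^2(8B)}+r^\beta\nu^-(8B).$$
Theorem 1(b), applied to $-f_1$, shows that $f_1+M\ge0$ on $4B$, with $M=Cr^{-d/2}\|f_1\|_{L^2(8B)}$. Since $c\ge0$, we have $L(f_1+M)\ge\nu^+$. By comparison, $f_1+M\ge G_{4B}\nu^+$ on $4B$. Therefore
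$$r^2\nu^+(B)\lesssim\int\psi\,d\nu^+=\int_BG_{4B}\nu^+\lesssim r^{d/2}\|f_1\|_{L^2(8B)} .$$
This proves (3.5), with $8B$ in place of $9B$.

For general $\nu$, apply this bound to mollifications $\nu_\varepsilon$. For small $\varepsilon$ we have $\nu_\varepsilon^-(8B)\le\nu^-(9B)$, while $|\nu|(B)\le\liminf|\nu_\varepsilon|(B)$. ∎

We now pass from integrals to sampled values. A harmonic function can vanish on a whole grid, so a remainder is unavoidable. It is, however, exponentially small.

**Lemma 3.** *There is a constant $\Lambda_1$ such that, for $\nu\in\mathcal M$, $f=G\nu$, $t\ge\Lambda_1\ell$, and every Borel set $E$ with $E^t\subset S_7$,*
$$\|f\|_{L^2(E)}\le C\big(\|f\|_{n,E^t}+\ell^\beta\nu^-(E^t)\big)+2^{-\lfloor t/(\Lambda_1\ell)\rfloor}\|f\|_{L^2(E^t)}. \tag{3.7}$$
*Furthermore,*
$$\|f\|_{L^2(\Omega)}\lesssim\|f\|_n+\ell^\beta\nu^-(\Omega),\qquad|\nu|(\Omega)\lesssim\|f\|_n+\nu^-(\Omega). \tag{3.8}$$

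*Proof.* Let $B$ have radius $r=k\ell$, with $k\ge4\Lambda$ and $32B\subset S_7$. Let $I$ be the set of indices for which $B_i$ meets $B$. These balls cover $B$, lie in $\frac32B$, and have bounded overlap. Write $m_i(v)$ for the mean of $v$ on $B_i$, and define the seminorm
$$\omega(v)^2=\sum_{i\in I}\|v-m_i(v)\|^2_{L^2(B_i)}.$$
In $U_i$ we have $L(f-m_i(f))=-c\,m_i(f)$. By Theorem 1(a),
$$|f(\mathbf p_i)-m_i(f)|\lesssim\ell^{-d/2}\|f-m_i(f)\|_{L^2(B_i)}+\ell^2|m_i(f)|. \tag{3.9}$$
For large $n$ the last term can be absorbed when bounding $|m_i(f)|$. Summing over $I$ gives
$$\|f\|_{L^2(B)}\lesssim\|f\|_{n,2B}+\omega(f).$$

We estimate $\omega(f)$ through (3.2). The Poincaré and Caccioppoli inequalities give $\omega(w)\lesssim k^{-1}\|w\|_{L^2(2B)}$.

For $\mathbf y\in2B$, by duality, $\omega(G_{4B}\delta_{\mathbf y})$ is the supremum of $G^*_{4B}\varphi(\mathbf y)$ over the functions $\varphi=\sum_{i\in I}\varphi_i$, where $\varphi_i\in L^2(B_i)$ has zero mean and $\sum\|\varphi_i\|^2_{L^2}\le1$. Such a function satisfies $\|\varphi\|_{L^2}\lesssim1$ and $|\int\varphi v|\lesssim\ell\|\nabla v\|_{L^2}$ for $v\in H_0^1(4B)$. By coercivity and the Poincaré inequality, $\|G^*_{4B}\varphi\|_{L^2}\lesssim r\ell$. Theorem 1(a) on $B(\mathbf y,\sqrt{r\ell})$ now yields
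$$\omega(G_{4B}\delta_{\mathbf y})\lesssim(r\ell)^{1-d/4}=k^{-\beta/2}r^\beta .$$
Combining these bounds with Lemma 2 for $2B$, we obtain, with a constant independent of $k$,
$$\|f\|_{L^2(B)}\lesssim\|f\|_{n,2B}+k^{-\beta/2}\big(\|f\|_{L^2(18B)}+r^\beta\nu^-(18B)\big).$$

Let $F$ be a Borel set with $F'=F^{32r}\subset S_7$. Cover it by the balls of radius $r$ centered at a maximal $r$-separated subset of $F$. The overlap of the balls $18B$ depends only on $d$. We sum the squares of the last inequality and fix $k$ large enough to get
$$\|f\|_{L^2(F)}\le C\big(\|f\|_{n,F'}+\ell^\beta\nu^-(F')\big)+\tfrac12\|f\|_{L^2(F')}.$$
Iteration proves (3.7) with $\Lambda_1=32k$.

By (3.3), $\|f\|_{L^2(\Omega)}\lesssim\|f\|_{L^2(S_4)}$. Apply (3.7) with $E=S_4$ and $t=\delta$, and absorb the remainder. This gives the first bound in (3.8). The second follows from it and from Lemma 2, after covering $\overline{S_1}$ by balls of radius $\delta/4$. ∎

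**Theorem 2.** *For every $\lambda\in(0,\infty]$, Problem 1 has a solution, and the fitted values $\hat f(\mathbf p_i)$ are unique. A minimizer $\hat g$ can be chosen with at most $n+1$ atoms.*

*Proof.* By (3.8), the set $\{J\le J(0)\}$ is bounded in total variation. The data term is weak-$*$ continuous and the penalty is weak-$*$ lower semicontinuous, so a minimizer exists. The fitted values are unique because the penalty is convex and the data term is strictly convex in them.

Let $\mathbf k(\mathbf y)=(G\delta_{\mathbf y}(\mathbf p_i))_i$. The fitted values and $\hat g^-(\Omega)$ form a vector in the convex cone of $\mathbb R^{n+1}$ generated by $(\mathbf k(\mathbf y),0)$ and $(-\mathbf k(\mathbf y),1)$, $\mathbf y\in Y$. By Carathéodory's theorem, $n+1$ generators suffice. The corresponding atomic measure has the same fitted values and no larger penalty. ∎

## 4. Error of the estimator

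Choose powers of two
$$r_{\max}\in(\delta/16,\delta/8],\qquad r_{\min}\in[64\Lambda_1\ell\log n,\ 128\Lambda_1\ell\log n).$$
Let $\mathcal Q$ consist of the half-open dyadic cubes of side $r_{\max}$ that meet $S_4$, together with their dyadic subcubes of side at least $r_{\min}$. We write $r_Q$ for the side of $Q$ and put $Q'=Q^{r_Q/4}\subset S_5$.

A cube $Q\in\mathcal Q$ is *active* for a measure $\mu\ge0$ if $r_Q^\beta\mu(Q)>\tau$. Every ancestor in $\mathcal Q$ of an active cube is active. Let $N_r(\mu)$ be the number of active cubes of side $r$, and set
$$N(\mu)=1+\sum_rN_r(\mu)+(\log n)^dN_{r_{\min}}(\mu). \tag{4.1}$$
The weight $(\log n)^d$ is the order of the number of observations in a cube of side $r_{\min}$.

We call a random variable $Z\ge0$ *$\tau$-small* if $(\mathbb EZ^m)^{1/m}\lesssim\tau\sqrt m$ for all $m\ge1$. Such a variable satisfies $\mathbb P(Z>x\tau)\le2e^{-x^2/C}$.

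**Lemma 4.** *Let $O=\Omega\setminus\bigcup\mathcal Q$. There are $\tau$-small variables $Z_Q$, $Q\in\mathcal Q$, and $Z_O$ such that, simultaneously for all $\nu\in\mathcal M$ and $f=G\nu$,*
$$\begin{aligned}(\epsilon,f)_{n,Q}&\le Z_Q\big(\|f\|_{n,Q'}+r_Q^\beta\nu^-(Q')+T\big),\\ (\epsilon,f)_{n,O}&\le Z_O\big(\|f\|_n+T\big),\end{aligned} \tag{4.2}$$
*where $T=n^{-3}(\|f\|_n+\nu^-(\Omega))$.*

*Proof.* Split $Q$ into boundedly many cubes $P$, each contained in a concentric ball $B$ of radius $r=r_Q/200$. Each $P$ contains at most $Cnr^d$ locations, and their balls $U_i$ lie in $2B$. We treat the two terms of (3.2) separately.

By Theorem 1(a) and the Riesz representation theorem, for $\mathbf p_i\in P$ there is $k_i\in L^2(2B)$ such that $\|k_i\|_{L^2}\lesssim r^{-d/2}$ and $w(\mathbf p_i)=\int k_iw$ for all $L$-harmonic $w\in L^2(2B)$. Put $X=n^{-1}\sum_{\mathbf p_i\in P}\epsilon_ik_i$. By Minkowski's inequality and Assumption 3,
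$$\big(\mathbb E\|X\|_{L^2}^{2m}\big)^{1/m}\le\int_{2B}\big(\mathbb E|X|^{2m}\big)^{1/m}\lesssim m\frac{\sigma^2}{n^2}\sum_{\mathbf p_i\in P}\|k_i\|_{L^2}^2\lesssim m\tau^2 .$$
Thus $\|X\|_{L^2}$ is $\tau$-small.

Next, put $\xi(\mathbf y)=r^{-\beta}(\epsilon,G_{4B}\delta_{\mathbf y})_{n,P}$ for $\mathbf y\in Y\cap2B$. For deterministic $v$, the variable $(\epsilon,v)_{n,P}$ is sub-Gaussian with parameter $\tau\|v\|_{n,P}$. By (3.4) and (3.1), $\xi(\mathbf y)$ has parameter at most $C\tau$, and $\xi(\mathbf y)-\xi(\mathbf y')$ has parameter at most $C\tau(|\mathbf y-\mathbf y'|/r)^\alpha$. In the metric $(|\mathbf y-\mathbf y'|/r)^\alpha$, the index set has bounded diameter and covering numbers at most $(C/\varepsilon)^{d/\alpha}$, so its entropy integral is bounded. Dudley's inequality [19, Theorem 8.1.6] then bounds the oscillation of $\xi$ by $C\tau(1+x)$ with probability at least $1-2e^{-x^2}$. Hence $\sup|\xi|$ is $\tau$-small.

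By (3.2) and Lemma 2,
$$\begin{aligned}(\epsilon,f)_{n,P}&\le\|X\|_{L^2}\|w\|_{L^2(2B)}+\sup|\xi|\;r^\beta|\nu|(2B)\\&\lesssim\big(\|X\|_{L^2}+\sup|\xi|\big)\big(\|f\|_{L^2(18B)}+r^\beta\nu^-(18B)\big).\end{aligned}$$
We have $18B\subset E=Q^{r_Q/8}$. Apply (3.7) to $E$ with $t=r_Q/8$. By the choice of $r_{\min}$ and by (3.8), the remainder is at most $n^{-3}\|f\|_{L^2(\Omega)}\lesssim T$. Summation over $P$ proves the first inequality.

For $\mathbf p_i\in O$, (3.3) allows us to write $f(\mathbf p_i)=\int_{S_4\setminus S_2}k_if$, with $\|k_i\|_{L^2}\lesssim1$ and $k_i$ independent of $\nu$. As above, $(\epsilon,f)_{n,O}$ is bounded by a $\tau$-small variable times $\|f\|_{L^2(S_4\setminus S_2)}$. We conclude by (3.7) with $E=S_4\setminus S_2$ and $t=\delta/2$, since $E^t$ does not meet $Y$. ∎

We now sum the local bounds over a partition adapted both to a given source and to the realization of the noise.

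**Lemma 5.** *Let $\lambda=\tau\rho^\beta$ with $\ell(\log n)^3\le\rho\le\infty$, and let $\mu\in\mathcal M$ satisfy $\mu^+(\Omega)\le n^2\sigma$. Define*
$$\Phi=\sup_{g\in\mathcal M}\Big\{2(\epsilon,G(g-\mu))_n-\tfrac14\|G(g-\mu)\|_n^2-\lambda g^-(\Omega)\Big\}.$$
*Then $\mathbb E\,\Phi^+\lesssim\tau^2\big(N(\mu^+)+\rho^{-d}\big)$.*

*Proof. Step 1: the partition.* Let $\theta>0$ be a constant to be fixed in Step 2. Call $P\in\mathcal Q$ *noisy* if $Z_Pr_P^\beta>\theta\lambda$. Call $Q\in\mathcal Q$ *marked* if there is a cube $P\in\mathcal Q$, either noisy or active for $\mu^+$, with
$$r_P\le r_Q,\qquad\operatorname{dist}(P,Q)\le r_Q.$$
Starting from the cubes of side $r_{\max}$, repeatedly split every marked cube of side larger than $r_{\min}$. The result is a partition $\mathcal P=\mathcal P_0\cup\mathcal P_1$. The cubes of $\mathcal P_0$ are marked and have side $r_{\min}$, and those of $\mathcal P_1$ are unmarked.

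If $Q\in\mathcal P_1$, then $Q$ is not noisy, and neither $Q$ nor any adjacent cube of the same side is active. Dyadic cubes of that side not belonging to $\mathcal Q$ carry no mass. Hence
$$Z_Qr_Q^\beta\le\theta\lambda,\qquad r_Q^\beta\mu^+(Q')\le3^d\tau. \tag{4.3}$$

The sets $Q'$, $Q\in\mathcal P_1$, have overlap bounded in terms of $d$. To see this, suppose that $Q,Q_1\in\mathcal P_1$, that $Q'\cap Q_1'\ne\emptyset$, and that $r_1=r_{Q_1}\le r_Q/16$. The parent of $Q_1$ is marked by some cube $P$ with $r_P\le2r_1$, and
$$\operatorname{dist}(P,Q)\le2r_1+2\sqrt d\,r_1+(r_1+r_Q)/4<r_Q .$$
Then $Q$ would be marked. Thus the cubes whose enlargements contain a given point have comparable sides. They are disjoint, so their number is bounded.

*Step 2: a pathwise bound.* Let $\nu=g-\mu$ and $f=G\nu$, so that $\nu^-\le g^-+\mu^+$. Set
$$W^2=Z_O^2+\sum_{Q\in\mathcal P_1}Z_Q^2+\sum_{Q\in\mathcal P_0}\|\epsilon\|^2_{n,Q}.$$
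We use (4.2) on $O$ and on $\mathcal P_1$, and the Cauchy–Schwarz inequality on $\mathcal P_0$. By (4.3), the bounded overlap, and $\#\mathcal P\lesssim n$,
$$(\epsilon,f)_n\le CW\big(\|f\|_n+\tau\sqrt{\#\mathcal P}+\sqrt n\,T\big)+C\theta\lambda g^-(\Omega),$$
with $C$ independent of $\theta$. Fix $\theta$ so that $2C\theta\le1$.

In bounding $\Phi^+$ we may assume that the expression in braces is nonnegative, which implies $\lambda g^-(\Omega)\le4\|\epsilon\|_n^2$. Since $\lambda\ge\tau\ell^\beta\ge\sigma/n$ and $\mu^+(\Omega)\le n^2\sigma$,
$$\sqrt n\,T\le\|f\|_n+\tau+4\tau\|\epsilon\|_n^2/\sigma^2 .$$
Young's inequality gives
$$\Phi^+\lesssim W^2+\tau^2\#\mathcal P+\tau^2\|\epsilon\|_n^4/\sigma^4 .$$
The last term has expectation at most $C\tau^2$.

*Step 3: counting.* If $r_Q>r_{\min}$, let $H_Q$ be the sum of $Z_P^2+\tau^2$ over the children $P$ of $Q$. If $r_Q=r_{\min}$, let $H_Q=\|\epsilon\|^2_{n,Q}$. Then $(\mathbb EH_Q^2)^{1/2}$ is at most $C\tau^2$ in the first case and $C\tau^2(\log n)^d$ in the second. There are boundedly many initial cubes, so
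$$\mathbb E\big[W^2+\tau^2\#\mathcal P\big]\le C\tau^2+\sum_{Q\in\mathcal Q}\mathbb E\big[H_Q\,\mathbb I_{\{Q\text{ marked}\}}\big].$$

If $Q$ is marked by an active cube, it lies within distance $r_Q$ of an active cube of its own side. These cubes $Q$ are deterministic, and at most $CN_r(\mu^+)$ of them have side $r$. They contribute at most $C\tau^2N(\mu^+)$.

If $\rho=\infty$, there are no noisy cubes. Otherwise, since $2\beta\ge1$, the probability that a given cube of side $r$ is marked by a noisy one is at most
$$\min\Big\{1,\ C\sum_{j\ge0}2^{jd}e^{-(2^j\rho/r)^{2\beta}/C}\Big\}\lesssim e^{-\rho/(Cr)} .$$
By the Cauchy–Schwarz inequality, these events contribute at most a constant times
$$\tau^2\sum_{r\text{ dyadic}}r^{-d}e^{-\rho/(Cr)}+\tau^2n\,e^{-\rho/(Cr_{\min})}\lesssim\tau^2\rho^{-d}+\tau^2,$$
where we used $\rho/r_{\min}\gtrsim(\log n)^2$. ∎

The main result follows. It does not require the PDE model to be correct.

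**Theorem 3.** *Let Assumptions 1–3 hold, and let the values $f_0(\mathbf p_i)$ be arbitrary. The estimator with $\lambda=\infty$ satisfies*
$$\mathbb E\|\hat f-f_0\|_n^2\le\inf_{\substack{\mu\in\mathcal M_+\\ \mu(\Omega)\le n^2\sigma}}\Big\{\|G\mu-f_0\|_n^2+C\frac{\sigma^2}{n}N(\mu)\Big\}. \tag{4.4}$$
*More generally, let $\lambda=\tau\rho^\beta$ with $\rho\ge\ell(\log n)^3$. For every $\mu\in\mathcal M$ with $\mu^+(\Omega)\le n^2\sigma$,*
$$\mathbb E\|\hat f-f_0\|_n^2\le\|G\mu-f_0\|_n^2+\lambda\mu^-(\Omega)+C\frac{\sigma^2}{n}\big(N(\mu^+)+\rho^{-d}\big). \tag{4.5}$$

*Proof.* Compare $\hat g$ with $\hat g+t(\mu-\hat g)$, use the convexity of the penalty, and let $t\downarrow0$. This gives $J(\mu)\ge J(\hat g)+\|f\|_n^2$, where $f=G(\hat g-\mu)$. Inserting (2.1), we find
$$\|\hat f-f_0\|_n^2\le\|G\mu-f_0\|_n^2+\lambda\mu^-(\Omega)+2(\epsilon,f)_n-\|f\|_n^2-\lambda\hat g^-(\Omega).$$
The last three terms sum to at most $\Phi$, and Lemma 5 applies. ∎

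We say that a set has *dimension at most $k$, with constant $A$,* if it meets at most $Ar^{-k}$ dyadic cubes of side $r$ for every $r\le r_{\max}$.

**Corollary 1.** *Let $f_0=Gg_0$, with $g_0\in\mathcal M$ and $|g_0|(\Omega)\le R$. Let $n$ be large enough, depending also on $R/\sigma$. If $g_0\ge0$, the estimator with $\lambda=\infty$ has the following properties.*

(i) *It satisfies $\mathbb E\|\hat f-f_0\|_n^2\lesssim R^{2d/(4+d)}(\sigma^2/n)^{4/(4+d)}$.*

(ii) *If the support of $g_0$ has dimension at most $k\in(d-2,d]$, with constant $A$, then*
$$\mathbb E\|\hat f-f_0\|_n^2=O\big(n^{-(k+4-d)/(2k+4-d)}\big),$$
*with a constant depending also on $A,k,R,\sigma$.*

(iii) *If $g_0$ consists of $s\ge1$ atoms, then $\mathbb E\|\hat f-f_0\|_n^2\lesssim\sigma^2s(\log n)^d/n$.*

*If $g_0$ is signed, the bound in* (i) *holds for $\lambda=\tau\rho^\beta$ with $\rho=(\tau/R)^{2/(4+d)}$.*

*Proof.* Take $\mu=g_0$ in Theorem 3. In case (iii), $N_r\le s$ at each of the $O(\log n)$ levels.

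In case (ii), $N_r\le\min\{Ar^{-k},Rr^\beta/\tau\}$. Summing two geometric series gives
$$\sum_rN_r\le C_kA^{\beta/(k+\beta)}(R/\tau)^{k/(k+\beta)}.$$
The last term of (4.1) is at most $C(R/\sigma)n^{1-2/d}(\log n)^{d+\beta}$. It is of lower order, because $k>d-2$ is equivalent to $1-2/d<k/(2k+2\beta)$. This proves (ii). Statement (i) is the case $k=d$, $A\asymp1$.

For signed sources the same count applies to $g_0^+$. The stated choice of $\rho$ is admissible for large $n$, and it gives $\lambda R=\tau^2\rho^{-d}=\tau^2(R/\tau)^{2d/(4+d)}$. ∎

**Remark 1.** If $g_0\in\mathcal M_+$ and $\lambda=\infty$, then (3.8) applied to $\hat g-g_0$ shows that every minimizer satisfies
$$\|\hat f-f_0\|^2_{L^2(\Omega)}\lesssim\|\hat f-f_0\|_n^2+n^{-(4-d)/d}g_0(\Omega)^2 .$$
In the plane, the three rates of Corollary 1 therefore hold in $L^2(\Omega)$ as well.

## 5. Optimality of the estimator

The lower bounds require localized perturbations of the field that keep its source nonnegative. Smooth bumps cannot be used with rough coefficients. We use instead the classical sweeping (balayage) of potential theory, in the following form.

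**Lemma 6.** *Let $D$ be a nonempty open set with $\overline D\subset S_1$. Let $\nu\ge0$ be a measure with compact support in $D$, or a density in $L^2(D)$. There is a measure $\nu'\ge0$ on $\partial D$ such that*
$$G\nu-G\nu'=G_D\nu,\qquad\nu'(\Omega)\lesssim\nu(\Omega).$$

*Proof.* We have $G^*1\asymp1$ on $\overline{S_1}$. The upper bound follows from Theorem 1(a), and the lower bound from comparison with (3.6) for $r=\delta/4$.

For $\varphi\in L^2(\Omega)$, the function $v=G^*\varphi$ is continuous on $\overline D$, and $L^*(v-G_D^*\varphi)=0$ in $D$. If $v\ge0$ on $\partial D$, then $v^-|_D\in H_0^1(D)$, and comparison gives $v-G^*_D\varphi\ge0$ in $D$. Hence
$$v|_{\partial D}\longmapsto\int(v-G_D^*\varphi)\,d\nu$$
is a well-defined positive linear functional on a subspace of $C(\partial D)$. This subspace contains a strictly positive function. By the M. Riesz extension theorem, the functional extends positively to $C(\partial D)$ and is represented by a measure $\nu'\ge0$. This is the required identity. Taking $\varphi=1$ gives $\int G^*1\,d\nu'\le\int G^*1\,d\nu$, which bounds the mass. ∎

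**Lemma 7.** *Let $Q\in\mathcal Q$ meet $S$, let $B$ be the concentric ball of radius $r_Q$, and let $\nu\in\mathcal M_+$ be carried by $Q$. There is $\nu'\in\mathcal M_+$, with $\nu'(\Omega)\lesssim\nu(Q)$, such that $w=G(\nu-\nu')$ is supported in $5B$ and*
$$\|w\|_n\gtrsim r_Q^\beta\,\nu(Q).$$

*Proof.* Let $D$ be the union of $4B$ and of the balls $U_i$ that meet it. Then $\overline Q\subset B$ and $\overline D\subset5B\subset S_1$. Each $U_i$ is either contained in $D$ or disjoint from it, so $\partial D\subset Y$. Lemma 6 gives $\nu'\in\mathcal M_+$ with $w=G_D\nu$. By comparison and (3.6),
$$\int_Bw=\int G_D^*\mathbb I_B\,d\nu\gtrsim r_Q^2\,\nu(Q),$$
and so $\|w\|_{L^2}\gtrsim r_Q^\beta\nu(Q)$. On the other hand, (3.8) gives $\|w\|_{L^2}\lesssim\|w\|_n+\ell^\beta\nu(Q)$. The last term can be absorbed because $\ell/r_Q\le1/\log n$. ∎

Below, $\mathbb E_g$ denotes expectation when $f_0=Gg$, and infima are taken over all estimators $\tilde f$.

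**Theorem 4.** *Let Assumptions 1–2 hold, and let the errors be independent $\mathcal N(0,\sigma^2)$ variables.*

(a) *Let $g_0\in\mathcal M_+$ be supported in $S$, with $g_0(\Omega)\le n^2\sigma$, and put*
$$\mathcal U=\{g\in\mathcal M_+:\|G(g-g_0)\|_n^2\le\tau^2N(g_0)\}.$$
*Then the estimator $\hat f$ with $\lambda=\infty$ satisfies*
$$\frac{\tau^2N(g_0)}{(\log n)^d}\lesssim\tau^2\big(1+\max_rN_r(g_0)\big)\lesssim\inf_{\tilde f}\sup_{g\in\mathcal U}\mathbb E_g\|\tilde f-Gg\|_n^2\le\sup_{g\in\mathcal U}\mathbb E_g\|\hat f-Gg\|_n^2\lesssim\tau^2N(g_0).$$

(b) *For $R>0$ and $n$ large enough, depending also on $R/\sigma$,*
$$\inf_{\tilde f}\ \sup_{g\in\mathcal M_+,\ g(\Omega)\le R}\mathbb E_g\|\tilde f-Gg\|_n^2\gtrsim R^{2d/(4+d)}(\sigma^2/n)^{4/(4+d)} .$$

(c) *For such $R$ and $n$, every estimator whose fitted values are $\mathbf H\mathbf z+\mathbf h$, with $\mathbf H$ and $\mathbf h$ deterministic, satisfies*
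$$\sup_{g=t\delta_{\mathbf y},\ 0\le t\le R,\ \mathbf y\in Y}\mathbb E_g\|\tilde f-Gg\|_n^2\gtrsim R^{d/2}(\sigma^2/n)^{1-d/4}.$$

*Proof.* We use Assouad's lemma [18, Theorem 2.12] in the following form. Suppose that the mean vector ranges over $v_0+\sum_j\omega_jv_j$, $\omega_j\in\{0,1\}$, where the $v_j$ are orthogonal for $(\cdot,\cdot)_n$ and $\|v_j\|_n\le\tau$. Then the minimax risk is at least an absolute constant times $\sum_j\|v_j\|_n^2$.

(a) The first inequality follows from (4.1), and the last from (4.4) with $\mu=g_0$.

Fix $r$. The active cubes of side $r$ meet $S$, and we can select $m\gtrsim N_r(g_0)$ of them whose balls $6B$ are disjoint. Apply Lemma 7 to $\nu_Q=g_0|_Q$. The resulting functions $w_Q$ are orthogonal for $(\cdot,\cdot)_n$, and $\|w_Q\|_n\ge c_1\tau$ for a constant $c_1\in(0,1]$. Put $t_Q=c_1\tau/\|w_Q\|_n\le1$ and
$$g_\omega=g_0-\sum_Q\omega_Qt_Q(\nu_Q-\nu'_Q),\qquad\omega\in\{0,1\}^m .$$
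These measures are nonnegative and belong to $\mathcal U$. Assouad's lemma gives a lower bound of order $\tau^2N_r(g_0)$.

For the bound $\tau^2$, use the pair $g_0$ and $g_0+t\delta_{\mathbf y}$, with $\mathbf y\in Y$ and $t\|G\delta_{\mathbf y}\|_n=\tau$. Such a $t$ exists by (3.8).

(b) For small dyadic $r\ge r_{\min}$, there are $m\asymp r^{-d}$ cubes of side $r$ in $S$ with disjoint balls $6B$. Each contains a point $\mathbf y_Q\in Y$, since a connected set of diameter larger than $2\kappa\ell$ cannot be covered by the disjoint open balls $U_i$. Let
$$g_0=\frac{R}{C_1m}\sum_Q\delta_{\mathbf y_Q},$$
with $C_1$ large enough that all the measures $g_\omega$ constructed above have mass at most $R$. For a suitable $r\asymp(\tau/R)^{2/(4+d)}$, all $m$ cubes are active. The construction in (a) gives a lower bound of order $\tau^2m$, as claimed.

(c) Let $e^2$ be the supremum in the statement. The risk at a mean vector $v$ is
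$$\|(\mathbf H-\mathbf I)v+\mathbf h\|_n^2+\tau^2\|\mathbf H\|_F^2 ,$$
where $\|\cdot\|_F$ is the Frobenius norm. By convexity, the first term is at most $e^2$ for every $v=Gg$ with $g\in\mathcal M_+$ and $g(\Omega)\le R$.

Take cubes and points as in (b), and apply Lemma 7 to $(R/C_1)\delta_{\mathbf y_Q}$. We obtain $m\asymp r^{-d}$ orthogonal vectors with
$$\|w_Q\|_n\gtrsim Rr^\beta,\qquad\|(\mathbf H-\mathbf I)w_Q\|_n\le2e.$$
If $4e\le\min_Q\|w_Q\|_n$, then $\|\mathbf Hw_Q\|_n\ge\|w_Q\|_n/2$ for every $Q$, and hence $\|\mathbf H\|_F^2\ge m/4$. In all cases, therefore, $e^2\gtrsim\min\{R^2r^{2\beta},\tau^2r^{-d}\}$. Choose $r\asymp(\tau/R)^{1/2}$, which exceeds $r_{\min}$ for large $n$ because $d<4$. ∎

Sweeping also shows that diffuse sources need not avoid the sensors.

**Corollary 2.** *Let $g_0$ be a fixed source supported in $S$, possibly charging the balls $U_i$.*

(i) *If $g_0\in L^2(\Omega)$ and $\|g_0\|_{L^1}\le R$, the rate of Corollary 1*(i) *holds. One takes $\lambda=\infty$ if $g_0\ge0$, and the finite $\lambda$ specified there otherwise.*

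(ii) *Suppose that $g_0\ge0$, that its support has dimension at most $k\in(d-2,d]$, and that $g_0(B(\mathbf x,r))\le Ar^k$ for all balls. Then the rate of Corollary 1*(ii) *holds for $\lambda=\infty$, with $f_0(\mathbf p_i)=\int G\delta_{\mathbf y}(\mathbf p_i)\,dg_0(\mathbf y)$.*

*Proof.* For each $U_i$ meeting $S$, sweep $g_0^\pm|_{U_i}$ onto $\partial U_i$ by Lemma 6. In case (ii), first split $g_0|_{U_i}$ into countably many pieces with compact support in $U_i\setminus\{\mathbf p_i\}$, and then add the swept measures. We obtain $\mu\in\mathcal M$ with $\mu^\pm(\Omega)\lesssim g_0^\pm(\Omega)$. Its support is within distance $2\kappa\ell<r_{\min}$ of that of $g_0$, so the counts in the proof of Corollary 1 apply to $\mu$.

It remains to bound $e_i=f_0(\mathbf p_i)-G\mu(\mathbf p_i)=G_{U_i}g_0(\mathbf p_i)$. In case (i), Theorem 1(a) gives $|e_i|\lesssim\ell^\beta\|g_0\|_{L^2(U_i)}$. Thus $\|e\|_n^2=O(n^{-4/d})$, which is negligible.

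In case (ii), let $\mathbf y\in U_i$ and $t=|\mathbf y-\mathbf p_i|>0$. Put $v_j=G_{B(\mathbf p_i,2^{j+2}t)}\delta_{\mathbf y}$ for $0\le j\le j_0$, where $j_0$ is the first index with $2^{j_0+2}t\ge\kappa\ell$, and put $v_{-1}=0$. By Lemma 1, $v_j-v_{j-1}$ is $L$-harmonic in $B(\mathbf p_i,2^jt)$ and has $L^2$-norm at most $C(2^jt)^\beta$. Its value at $\mathbf p_i$ is therefore at most $C(2^jt)^{2-d}$. By comparison,
$$0\le G_{U_i}\delta_{\mathbf y}(\mathbf p_i)\le v_{j_0}(\mathbf p_i)\lesssim t^{2-d}\log(2\ell/t).$$
Integrating over dyadic shells gives $e_i=O(\ell^{k+2-d})$. Only $O(\ell^{-k})$ balls $U_i$ meet the support, so $\|e\|_n^2=O(n^{-(k+4-d)/d})$. This is negligible because $d<2k+4-d$. ∎

## 6. Finite element estimator

We now discretize Problem 1 for $\lambda=\infty$. Let $V_h\subset V$ be conforming finite element spaces such that $\inf_{v_h\in V_h}\|v-v_h\|_{H^1}\to0$ as $h\to0$, for every $v\in V$. No discrete maximum principle is required. Let $G_h$ be the Galerkin solution operator. Since $G:L^2(\Omega)\to V$ is compact, Céa's lemma implies
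$$e_h=\|G-G_h\|_{L^2\to L^2}\longrightarrow0 .$$

Fix $0<t\le\kappa\ell/4$ and a maximal $t$-separated set $\mathbf y_1,\dots,\mathbf y_m$ in $Y$, so that $m\lesssim t^{-d}$. Let $\phi_{\mathbf x}$ be the uniform probability density on $B(\mathbf x,t)$, and write $[v]_i=\int\phi_{\mathbf p_i}v$.

**Problem 2.** Find $\hat f_h=G_h\sum_j\hat g_j\phi_{\mathbf y_j}$, where $\hat g_1,\dots,\hat g_m\ge0$ minimize $\|[\hat f_h]-\mathbf z\|_n^2$.

This is a projection onto a finitely generated cone, so a solution exists and the fitted values are unique. With an adjoint state $\hat w_h\in V_h$, the optimality conditions form the mixed equal order system
$$\begin{cases}a(\hat f_h,v_h)=\sum_j\hat g_j\int\phi_{\mathbf y_j}v_h&\forall v_h\in V_h,\\[2pt] a(\psi_h,\hat w_h)=([\hat f_h]-\mathbf z,[\psi_h])_n&\forall\psi_h\in V_h,\\[2pt] \hat g_j\ge0,\quad\int\phi_{\mathbf y_j}\hat w_h\ge0,\quad\hat g_j\int\phi_{\mathbf y_j}\hat w_h=0,&j=1,\dots,m.\end{cases} \tag{6.1}$$
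In the system of [2], the source is proportional to the adjoint state. Here that relation is replaced by complementarity.

**Theorem 5.** *Let $\eta=(t/\ell)^\alpha+t^{-d}e_h$ and $0<R\le n^2\sigma$. There is a constant $\eta_0>0$ such that, if*
$$\eta\sqrt{\log(m+2)}\le\min\{\eta_0,\tau/R\}, \tag{6.2}$$
*then for every $\mu\in\mathcal M_+$ with $\mu(\Omega)\le R$,*
$$\mathbb E\|[\hat f_h]-f_0\|_n^2\le2\|G\mu-f_0\|_n^2+C\frac{\sigma^2}{n}N(\mu).$$

*Proof.* Put $q_j=[G_h\phi_{\mathbf y_j}]\in\mathbb R^n$. We first show that
$$\|q_j-G\delta_{\mathbf y}\|_n\lesssim\eta\qquad\text{if }\mathbf y\in Y,\ |\mathbf y-\mathbf y_j|\le t. \tag{6.3}$$
Each entry of $[(G_h-G)\phi_{\mathbf y_j}]$ is at most $Ct^{-d}e_h$ in absolute value. The function $v=G(\phi_{\mathbf y_j}-\delta_{\mathbf y})$ is $L$-harmonic in every $\frac12U_i$, and $\|v\|_{L^2}\lesssim t^\alpha$ by Lemma 1. Theorem 1(a) thus gives $\|[v]\|_n\lesssim t^\alpha$. It also gives
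$$\big|[G\delta_{\mathbf y}]_i-G\delta_{\mathbf y}(\mathbf p_i)\big|\lesssim(t/\ell)^\alpha\ell^{-d/2}\|G\delta_{\mathbf y}\|_{L^2(U_i)} .$$
These three estimates prove (6.3).

Moving the mass of $\mu$ to the nearest points $\mathbf y_j$ yields a deterministic feasible vector of fitted values $F$, with $\|F-G\mu\|_n\lesssim\eta R\le\tau$. Let $\hat g=\sum_j\hat g_j\delta_{\mathbf y_j}$ and $f=G(\hat g-\mu)$. By (3.8), $\hat g(\Omega)\lesssim\|f\|_n+R$. We can write $[\hat f_h]-F=f+e$, where
$$e=\sum_j\hat g_j(q_j-G\delta_{\mathbf y_j})+(G\mu-F),\qquad\|e\|_n\lesssim\eta\|f\|_n+\tau .$$
For small $\eta_0$ it follows that $\|f+e\|_n^2\ge\frac38\|f\|_n^2-C\tau^2$.

Let $\xi=\max_j|(\epsilon,q_j-G\delta_{\mathbf y_j})_n|$. By (6.3) and Assumption 3, $\mathbb E\xi^2\lesssim\tau^2\eta^2\log(m+2)$. The inequality characterizing a projection gives
$$\begin{aligned}\|[\hat f_h]-f_0\|_n^2&\le\|F-f_0\|_n^2+2(\epsilon,f+e)_n-\|f+e\|_n^2\\&\le\|F-f_0\|_n^2+\Phi+C(\xi^2+R\xi+\tau^2)+2(\epsilon,G\mu-F)_n,\end{aligned}$$
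with $\Phi$ as in Lemma 5 for $\lambda=\infty$. The last term has mean zero, and $\mathbb E[\xi^2+R\xi]\lesssim\tau^2$ by (6.2). Lemma 5 completes the proof. ∎

**Remark 2.** Condition (6.2) is met by taking for $t$ a suitable negative power of $n$ and then any sufficiently small $h$. Further refinement never invalidates the bound. If $e_h$ decays like a power of $h$ and $\dim V_h$ grows like a power of $1/h$, the discrete problem has size polynomial in $n$. We do not claim that (6.2) is necessary.

## 7. Field estimator for areal data

Suppose now that the observations are averages over measurable sets $D_i\subset\Omega$:
$$\bar z_i=\frac1{|D_i|}\int_{D_i}f_0+\epsilon_i .$$
We assume that $D_i\subset B_i$ and $|D_i|\ge\kappa\ell^d$, for reference points $\mathbf p_i$ satisfying Assumption 2. Averages are continuous on $L^2(\Omega)$, so the sources may be located anywhere in $\overline{S_1}$.

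**Theorem 6.** *Take $Y=\overline{S_1}$, and replace $v(\mathbf p_i)$ and $[v]_i$ everywhere by the mean $\bar v_i$ of $v$ on $D_i$. Under Assumptions 1–3, Theorems 2–5, Corollary 1, and Remark 1 remain valid.*

*Proof.* We check the places where the form of the observations was used.

The Cauchy–Schwarz inequality gives $n^{-1}|\bar v_i|^2\lesssim\|v\|^2_{L^2(D_i)}$ for every $v\in L^2(\Omega)$. Since the sets $D_i$ have bounded overlap, this replaces (3.4). Applied to $f-m_i(f)$, it also replaces (3.9).

In Lemma 4, if $\mathbf p_i\in P$, then $D_i\subset\frac32B$, where $\sup|w|\lesssim r^{-d/2}\|w\|_{L^2(2B)}$. If $\mathbf p_i\in O$, then $D_i\subset\Omega\setminus S_3$, where (3.3) holds. The functions $k_i$ therefore obey the same bounds.

In Lemma 7 we can take $D=4B$. We have $\bar w_i=0$ unless $\mathbf p_i\in6B$, so the orthogonality used in Theorem 4 is preserved.

Finally, the left-hand side of (6.3) is now at most $C\|G_h\phi_{\mathbf y_j}-G\delta_{\mathbf y}\|_{L^2}\lesssim t^{-d/2}e_h+t^\alpha\lesssim\eta$. The remaining arguments are unchanged. ∎

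## 8. Conclusion and future work

Under the assumptions of section 2, the sign of the source is enough to regularize the estimation of an elliptic field. The constrained least squares estimator adapts to the local concentration of the source and is locally minimax up to a logarithmic factor. For point sources it improves on the worst-case error of every fixed linear smoother by a power of $n$. The analysis covers discontinuous coefficients, singular forcing terms, and irregular Dirichlet boundaries.

Several questions remain open. We have not treated sources reaching the boundary, or locations that are not quasi-uniform. We do not know whether the factor $(\log n)^d$ can be reduced. For signed sources we have proved the worst-case rate with a tuned penalty, but not adaptation to the geometry of the sinks. Finally, the mesh condition (6.2) is conservative, and it would be useful to identify the coarsest discretization for which the oracle inequality holds.
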